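# Approximate Defenses Are $\Sigma_2^P$-Hard: The Optimal Slack in the Robustness Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Marro proved that attacking a ReLU classifier is NP-complete, whereas defending one is $\Sigma_2^P$-complete. His theorem concerns exact robustness, for models in which only designated Boolean parameters can be trained. We show that the asymmetry holds for fully connected networks with free weights, and we determine how much of the radius a defender must give up to escape it.

Let $d$ be the input dimension and let $\kappa=\max(1/2,1/p)$. For $L_p$ attacks and every $\eta>0$, robust training is $\Sigma_2^P$-hard under randomized reductions even if the radius may shrink by a factor $d^{\kappa-\eta}$. The defender may at the same time use a polynomially wider and deeper network and settle for robust accuracy slightly above $1/2$. With slack $O(d^\kappa\sqrt{\log d})$ the problem is in MA, so the exponent is optimal unless the polynomial hierarchy collapses.

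# 1 Introduction

An attack has to find one bad input, while a defense has to choose weights that work for all nearby inputs. Marro [15, Theorem 3] turned this observation into a theorem: deciding whether a model has a robust parameter vector is $\Sigma_2^P$-complete. Consequently, even an exact attack oracle is unlikely to make robust training efficient.

His reduction writes a formula into frozen weights and restricts the remaining parameters to $\{0,1\}$. An actual defender trains every weight and can enlarge the network. Above all, the defender can accept a smaller radius. Randomized smoothing [7, 14] makes this trade, losing a factor of about $\sqrt d$ against $L_2$ and $L_\infty$ attacks in exchange for an efficient certificate. We ask whether a smaller sacrifice can remove the asymmetry.

We prove that it cannot. Given a linearly separable dataset in $\mathbb R^d$, a radius $\varepsilon$, a width $w$ and a depth $L$, it is $\Sigma_2^P$-hard to distinguish between the following cases:

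- Some network of width $w$ and depth $L$ is robust on every example at radius $\varepsilon$.
- Every network of width $d^cw$ and depth $d^C$, with arbitrary real weights, has robust accuracy at most $1/2+d^{-C}$ at radius $\varepsilon/d^{\kappa-\eta}$.

Here $c>0$ depends on $\eta$, and $C$ is an arbitrarily large constant. Smoothing then shows that the exponent $\kappa$ cannot be increased.

# 2 Preliminaries

## 2.1 Background and Related Work

**Hardness of defenses.** Marro and Lombardi [16] extended the theorem of [15] to all $L_p$ norms, still with restricted parameters. For free weights, Yu, Gao and Zhang [24] proved NP-hardness of robust memorization for certain simple architectures. Awasthi, Dutta and Vijayaraghavan [1] proved hardness with a polylogarithmic slack in the radius for quadratic threshold functions.

Other $\Sigma_2^P$-completeness results concern assembling a network from a prescribed multiset of weights [17] and exact circuit minimization [8]. We know of no published $\Sigma_2^P$-hardness result for freely trained networks that tolerates a polynomial slack in the radius.

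**Codes and lattices.** Tables whose power sums obey Reed–Solomon constraints come from OpenAI's proof of polynomial-factor hardness for the closest vector problem [18]. Song [21] obtained the factors $n^{1/2-\eta}$ for Euclidean closest vector and $n^{1-\eta}$ for nearest codeword.

Our encoding also yields a near-linear distance gap. We claim no novelty for that gap, and we have not compared our construction with Song's in detail. A distance gap only shows that some robust classifier exists. To obtain a small one, we need an efficient decoder that works from any unsatisfiable subset of the constraints. Our construction uses the substitution of Parvaresh and Vardy [19], as in [11], and an error locator in the style of Welch and Berlekamp.

**Other borrowed ideas.** Creating a $\Sigma_2^P$ gap by list decoding is due to Umans [22]. Hiding parts of an example behind keys that a small hypothesis cannot all use follows Hirahara [12]. The partition in Lemma 1.2 is that of Göös, Pitassi and Watson [9], and the collision estimate there is the usual proof of the leftover hash lemma. Bit extraction by narrow networks goes back to [3].

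## 2.2 Formalization

Fix $p\in[1,\infty]$, rational or infinite, and let $\kappa=\max(1/2,1/p)$. We write $B_p(x,\varepsilon)$ for the closed $L_p$ ball in $\mathbb R^d$.

A *network of width $w$ and depth $L$* has $L\ge1$ fully connected hidden layers of at most $w$ ReLUs each, followed by a scalar affine output. A *dataset* is a list of examples $(x,y)\in\mathbb Q^d\times\{\pm1\}$, with $d\geq2$.

**Definition 1** (Robust Accuracy). A function $f$ is *robust on $(x,y)$ at radius $\varepsilon$* if $yf(x')>0$ for all $x'\in B_p(x,\varepsilon)$. Its *robust accuracy* is the fraction of examples on which it is robust.

## 2.3 Standard Tools

Besides Hoeffding's inequality and Sauer's lemma, we use the following results.

- **(T1)** The field $\mathbb F_{2^N}$ can be constructed, and roots of polynomials over it can be found, in deterministic polynomial time [5, 20].
- **(T2)** There is a polynomial-time code $\mathrm{ECC}$ from $\ell$ bits to $O(\ell)$ bits that can be decoded from $\ell$ errors in polynomial time. This follows from [13] by padding the message.
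- **(T3)** Given $t$ distinct points of $\mathbb F_r^2$, the polynomials of degree less than $m$ passing through more than $\sqrt{mt}$ of them can be listed in deterministic time $\mathrm{poly}(t,m,r)$ [10].
- **(T4)** A ReLU architecture with $P$ parameters and $U$ neurons has VC-dimension and pseudo-dimension $O(PU)$ [2].
- **(T5)** Consider a class of $[-1,1]$-valued networks of pseudo-dimension $k\geq1$, and any input distribution. There are $O(k)$ points on which the average of every member is within $1/4$ of its expectation [4].

# 3 An Encoding That Only Satisfying Assignments Can Fool

## 3.1 Overview

Fix an integer $s\ge6$. Implicit constants may depend on $s$, and $n$ is sufficiently large. Let $\Phi$ be a set of at most $n$ clauses on at most $n$ variables, with at most three literals per clause. We choose:

- $h$, the least power of two with $h\ge n^{s+1}$;
- $q$, the least power of two with $q>6(s+1)hn$;
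- $N\in[n,2n]$, a multiple of $\log_2q$.

Set $W=h^s$, $B=h^{s+1}$ and $\Delta=3(s+1)hN<q$. Since $q=O(nh)$,
$$8W\le B/2,\qquad 8q^s+2W\le B/2. \tag{3.1}$$

Let $K=\mathbb F_{2^N}=\mathbb F_2[\theta]$, which contains $\mathbb F_q$. We write elements of $K$ in the basis $1,\theta,\dots,\theta^{N-1}$ and read their first coordinates as a truth assignment.

For $z\in K$, let $[z]\in\mathbb F_2[X]$ be the polynomial of degree less than $N$ with $[z](\theta)=z$. For $t\in\mathbb F_q$, define the $\mathbb F_2$-linear map
$$\sigma_t(z)=\big([z](t),[z^h](t),\dots,[z^{h^s}](t)\big)\in\mathbb F_q^{s+1},$$
and let $\sigma'_t(z)$ consist of its first $s$ coordinates.

For $G\in K[Z_0,\dots,Z_s]$, put $G^*(Z)=G(Z,Z^h,\dots,Z^{h^s})$. Substituting $[z^{h^i}]$ for $Z_i$ gives the following.

**Statement 1.** *If $G$ has total degree at most $3(s+1)h$, then $t\mapsto G(\sigma_t(z))$ is given by a unique polynomial of degree at most $\Delta$. Its value at $\theta$ is $G^*(z)$.*

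We consider the zero map $\pi_0$ on $K$ and, for each $\gamma\in\Phi$ and $t\in\mathbb F_q$, the $\mathbb F_2$-linear map
$$\pi_{\gamma,t}(z)=\big(\sigma'_t(z),\ \text{the values that }z\text{ gives to the variables of }\gamma\big).$$

A *cell* is one of these indexed maps together with an element of its image. The only cell of $\pi_0$ is the *label cell*. A cell of $\pi_{\gamma,t}$ is *$\gamma$-bad* if its second component falsifies $\gamma$.

A *message* $V$ assigns an element of $K$ to each cell. For $z\in K$, the message $\delta_z$ is $1$ on the cells $(\pi,\pi(z))$ and $0$ elsewhere.

**Proposition 1.** *There is a randomized polynomial-time map $\mathrm{Enc}$ from messages to strings of $\lambda$ bits, with $q^{s+2}N\le\lambda=O(n^3q^{s+3})$, that has the following properties.*

1. *(Hiding) For all $V$ and $z$, the strings $\mathrm{Enc}(V)$ and $\mathrm{Enc}(V+\delta_z)$ can be coupled so that they differ in at most $h^3-2$ bits.*
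2. *(Decoding) A deterministic polynomial-time algorithm finds the label cell of $V$ from the following data: an unsatisfiable $\Phi'\subseteq\Phi$, the values of $V$ on the $\gamma$-bad cells for all $\gamma\in\Phi'$, and any string that differs from an encoding of $V$ in fewer than $W$ bits.*

## 3.2 Functionals of Low Order

A $K$-linear functional $\xi$ on $K[Z]$ has *order at most $k$* if it vanishes on the multiples of some nonzero polynomial $P$ of degree at most $k$. For example, $\mathrm{ev}_z(Q)=Q(z)$ has order at most one. We write $(g_*\xi)(Q)=\xi(Q\circ g)$ and record three facts.

**Order.** Order is subadditive. It does not increase under $g_*$, because the kernel of $Q\mapsto Q\circ g\bmod P$ is an ideal of codimension at most $\deg P$.

**Extension.** If $\xi$ has order at most $k$, the Berlekamp–Massey algorithm computes its minimal $P$ from the values $\xi(Z^j)$, $j<2k$. This determines all further values.

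**Weights.** The ring $K[Z]/(P)$ is a product of finite local rings, one for each irreducible factor of $P$. For $z\in K$ and large $j$, the element $1-(Z-z)^{j!}$ is the identity of the factor belonging to $Z-z$. It is zero if there is no such factor. Define
$$\mathrm{wt}_z(\xi)=\xi\big(1-(Z-z)^{j!}\big)\qquad(j\text{ large}).$$

This is linear in $\xi$, is nonzero for at most $\deg P$ points $z$, and can be computed by Chinese remaindering. The functional $\mathrm{ev}_z$ has weight $1$ at $z$ and weight $0$ elsewhere. If $g-\zeta$ is a product of distinct linear factors over $K$, the same decomposition gives
$$\mathrm{wt}_\zeta(g_*\xi)=\xi\big(1-(g-\zeta)^{j!}\big)=\sum_{z\in K:\ g(z)=\zeta}\mathrm{wt}_z(\xi). \tag{3.2}$$

## 3.3 Tables

Let $\mathcal P_j$ be the space of polynomials in $Z_0,\dots,Z_s$ with all individual degrees less than $jh$. By base-$h$ expansion, $G\mapsto G^*$ is a bijection from $\mathcal P_1$ to $K[Z]_{<B}$, the polynomials of degree less than $B$.

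A *table* is a function $Y:\mathbb F_q\times\mathbb F_q^{s+1}\to K$. Put $Y_t(G)=\sum_\sigma Y(t,\sigma)G(\sigma)$. For $j\in\{2,3\}$, we call $Y$ *$j$-regular* if, for every $G\in\mathcal P_j$:

- $t\mapsto Y_t(G)$ is given by a polynomial over $K$ of degree at most $\Delta$;
- this polynomial vanishes at $\theta$ whenever $G^*=0$.

These conditions form a linear system of polynomial size. When they hold, the value at $\theta$ depends only on $G^*$. It therefore defines a functional $\mu_Y$ on $K[Z]_{<B}$, the *content* of $Y$.

Let $Y^z$ be the table that is $1$ at the $q$ positions $(t,\sigma_t(z))$ and $0$ elsewhere. By Statement 1, it is $3$-regular with content $\mathrm{ev}_z$.

**Statement 2.** *Let $Y$ be $3$-regular, and let $E$ have fewer than $W$ nonzero entries. From $Y+E$ one can compute in polynomial time a functional on $K[Z]_{<B}$ that equals $\mu_Y+\xi$ for some $\xi$ of order at most $2W$.*

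*Proof.* Let $\mathcal R\subseteq\mathcal P_1$ consist of the polynomials that do not involve $Z_s$. It has dimension $W$. For nonzero $R\in\mathcal R$, the polynomial $R^*$ is nonzero and has degree less than $W$.

Let $RY$ be the table with entries $R(\sigma)Y(t,\sigma)$. Since $(RY)_t(G)=Y_t(RG)$, this table is $2$-regular, and
$$\mu_{RY}(Q)=\mu_Y(R^*Q)\quad\text{whenever }\deg(R^*Q)<B. \tag{3.3}$$

By counting dimensions, some nonzero $R_0\in\mathcal R$ satisfies $R_0E=0$. Thus $R_0(Y+E)$ is $2$-regular. By solving a linear system, we can therefore find a nonzero $R\in\mathcal R$ for which $R(Y+E)$ is $2$-regular.

Then $RE$ is $2$-regular too. Moreover, $(RE)_t(R_0G)=0$ for all $t$ and all $G\in\mathcal P_1$, so
$$\mu_{RE}(R_0^*Q)=0\quad\text{whenever }\deg(R_0^*Q)<B. \tag{3.4}$$

Output any functional $\mu'$ with $\mu'(R^*Q)=\mu_{R(Y+E)}(Q)$ whenever $\deg(R^*Q)<B$. By (3.3) and (3.4), $\mu'-\mu_Y$ vanishes on the multiples of $R^*R_0^*$ in $K[Z]_{<B}$. Hence it factors through $K[Z]/(R^*R_0^*)$ and extends to a functional of order at most $2W$. ∎

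## 3.4 Proof of Proposition 1

**Factoring the maps.** Fix one of the maps $\pi$, and let $e_1,\dots,e_k$ be an $\mathbb F_2$-basis of its kernel. Define
$$g_0=Z,\qquad \varphi_i=Z^2+g_{i-1}(e_i)Z,\qquad g_i=\varphi_i\circ g_{i-1}.$$
By induction, $g_i$ is additive and equals the product of $Z+e$ over all $e$ in the span of $e_1,\dots,e_i$.

Thus $g_k$ and $\pi$ have the same fibers on $K$. We identify the cells of $\pi$ with the set $U_\pi=g_k(K)$, which has size at most $8q^s$. For $\zeta\in U_\pi$, the polynomial $g_k-\zeta$ is a product of distinct linear factors over $K$. The algorithms below store only the quadratics $\varphi_i$.

**Encoding.** Draw independent uniform $3$-regular tables $Y_0$ and $Y_{\pi,i}$, for every $\pi$ and $1\le i\le k$. Put $Y_{\pi,0}=Y_0$, and let $\mu_{\pi,i}$ be the content of $Y_{\pi,i}$. Compute the *offsets*
$$D_{\pi,i}=\mu_{\pi,i}-(\varphi_i)_*\mu_{\pi,i-1}\quad\text{on }K[Z]_{<B/2},$$
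$$D_\pi=\mu_{\pi,k}-\sum_{\zeta\in U_\pi}V(\pi,\zeta)\,\mathrm{ev}_\zeta\quad\text{on }K[Z]_{<B}.$$
Output the tables as they are, followed by the $\mathrm{ECC}$ encoding of the list of offsets. There are $O(n^2q)$ tables of $q^{s+2}N$ bits each and $O(n^2q)$ shorter offsets. This gives the bounds on $\lambda$.

**Hiding.** Add $\delta_z$ to $V$, add $Y^z$ to $Y_0$, and add $Y^{g_i(z)}$ to each $Y_{\pi,i}$ with $i\geq1$. The tables remain independent and uniform, and no offset changes. Each table changes in $q$ bits. The total is $O(n^2q^2)=O(n^4h^2)\le h^3-2$.

**Decoding.** Recover the offsets by (T2), and apply Statement 2 to every table. This gives $\mu_{Y_0}+\xi$ and $\mu_{\pi,i}+\xi_{\pi,i}$, with errors of order at most $2W$. Put $\omega_z=\mathrm{wt}_z(\xi)$. At most $2W$ of these weights are nonzero.

*Step 1: aligning the errors.* For each $\pi$, we compute $\mu_{\pi,i}+(g_i)_*\xi$ on $K[Z]_{<B}$ by induction on $i$. The case $i=0$ is given. On $K[Z]_{<B/2}$,
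$$(\mu_{\pi,i}+\xi_{\pi,i})-(\varphi_i)_*\big(\mu_{\pi,i-1}+(g_{i-1})_*\xi\big)-D_{\pi,i}=\xi_{\pi,i}-(g_i)_*\xi.$$
The left side is known, and the right side has order at most $4W$. By (3.1), we can extend it to $K[Z]_{<B}$. Subtracting it from $\mu_{\pi,i}+\xi_{\pi,i}$ completes the induction. In particular, errors do not accumulate along the chain.

*Step 2: reading the cells.* Subtracting $D_\pi$ at the end of the chain gives
$$\sum_{\zeta\in U_\pi} V(\pi,\zeta)\,\mathrm{ev}_\zeta+(g_k)_*\xi.$$
Its order is at most $8q^s+2W\le B/2$, so we can compute its weights on $U_\pi$. By (3.2), we obtain the message
$$V'=V+\sum_{z\in K}\omega_z\delta_z.$$

*Step 3: removing the error.* Fix $\gamma\in\Phi'$, and let $\xi_\gamma=\sum\omega_z\mathrm{ev}_z$, summed over the $z$ that falsify $\gamma$. We know $V'-V$ on the $\gamma$-bad cells. For every $t$, and every $G$ not involving $Z_s$, we can therefore compute
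$$\sum_{z\text{ falsifies }\gamma}\omega_z\,G(\sigma_t(z)).$$

Each $Z^j$ with $j<4W$ equals $G^*$ for such a monomial $G$ of total degree at most $(s+3)h$. By Statement 1, interpolating in $t$ and evaluating at $\theta$ gives $\xi_\gamma(Z^j)$.

Since $\xi_\gamma$ has order at most $2W$, we can compute its minimal polynomial, the roots of that polynomial, and their weights. Every $z$ falsifies some clause of $\Phi'$, so this finds all pairs $(z,\omega_z)$ with $\omega_z\neq0$. Subtracting $\sum_z\omega_z$ from the label cell of $V'$ gives the label cell of $V$. ∎

# 4 Complexity Analysis

We now prove that defending with radius slack $\alpha(d)$ is:

- $\Sigma_2^P$-complete for $\alpha(d)=d^{\kappa-\eta}$;
- in MA for $\alpha(d)=4d^\kappa\sqrt{2\ln(40d)}$.

## 4.1 Approximate Defense is $\Sigma_2^P$-Complete

### 4.1.1 Definition of *GAP-DEF*

Fix any constant $C\ge C_0$, where $C_0$ is the absolute constant from Section 4.2. An instance of the promise problem $\textit{GAP-DEF}_p(\alpha)$ is a tuple $\langle\mathcal D,\varepsilon,w,L\rangle$. Here $\mathcal D$ is a dataset, $\varepsilon>0$ is rational, and $w,L$ are written in unary.

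- **Yes:** some network $f$ of width $w$ and depth $L$, with rational parameters of at most $L$ bits, satisfies $yf\ge1$ on $B_p(x,\varepsilon)$ for all $(x,y)\in\mathcal D$.
- **No:** every network of width $8w$ and depth $(2dwL)^C$, with real parameters, has robust accuracy at most $0.51$ at radius $\varepsilon/\alpha(d)$.

We reduce from the $\Sigma_2^P$-complete problem of deciding Boolean sentences $\exists a\,\forall a'\,\psi(a,a')$.

**Theorem 1.** *Let $0<\eta<\kappa$. Then $\textit{GAP-DEF}_p(d^{\kappa-\eta})$ is $\Sigma_2^P$-complete under randomized polynomial-time reductions.*

*More precisely, there is $c>0$ such that, for every integer $C'\ge1$, some randomized polynomial-time reduction has the following properties.*

1. *Only $\mathcal D$ is random, and it is always linearly separable. Moreover, $w,L\le d^{O(1)}$, with an exponent independent of $C'$.*
2. *A true sentence always yields a Yes instance.*
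3. *Suppose the sentence is false, and fix any class $\mathcal H$ of classifiers $\mathbb R^d\to\{\pm1\}$ of VC-dimension at most $d^{C'}$. Then the following holds with probability at least $1-2^{-d}$. Every $f\in\mathcal H$ that factors through a linear map of rank at most $d^cw$ has robust accuracy at most $1/2+d^{-C'}$ at radius $\varepsilon/d^{\kappa-\eta}$.*

A network factors through its first weight matrix. By (T4), item 3 with large $C'$ therefore covers all networks of width $d^cw$ and any prescribed polynomial depth. In particular, it implies the No condition.

### 4.1.2 *GAP-DEF* $\in\Sigma_2^P$

Guess a network as in the Yes condition. Its Lipschitz constant is at most exponential in a polynomial of the instance size. Choose a grid with polynomially many bits of precision, fine enough that $f$ varies by less than $1$ on each grid cell and that the cells are small compared with $\varepsilon-\varepsilon/\alpha(d)$.

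For each example, check universally that $yf\ge1$ at every grid point that an approximate norm computation certifies to lie in $B_p(x,\varepsilon)$. A Yes instance passes. A network that passes is robust on all examples at radius $\varepsilon/\alpha(d)$, so a No instance fails.

### 4.1.3 *GAP-DEF* is $\Sigma_2^P$-Hard

By adding dummy variables, we may assume that $a\in\{0,1\}^m$, that $\psi$ has size at most $m$, and that $m$ is sufficiently large.

**The clauses.** Let $r\in(4m^2,8m^2]$ be a power of two. Let $S_a\subseteq\mathbb F_r^2$ be the graph of the polynomial with coefficient vector $a$, so that $|S_a|=r$.

Call $S\subseteq\mathbb F_r^2$ *refuted* if $|S|\le mr$ and, for every $a$ with $S_a\subseteq S$, some $a'$ makes $\psi(a,a')$ false. Since $r>\sqrt{m\cdot mr}$, (T3) lists all these $a$. Being refuted is therefore an NP property.

The Cook–Levin construction gives a 3CNF $\Phi_\emptyset$ with variables $\tau_i$, $i\in\mathbb F_r^2$, and auxiliary variables. Its satisfying assignments project exactly onto the indicator vectors of refuted sets. Let $\Phi_S$ be $\Phi_\emptyset$ together with the unit clauses $\tau_i$, $i\in S$. Then:

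- if $a$ witnesses the sentence, $\Phi_{S_a}$ is unsatisfiable;
- if the sentence is false, $\Phi_S$ is satisfiable whenever $|S|\le mr$.

We apply Section 3 to $\Phi=\Phi_{\mathbb F_r^2}$, with $r^2\le n\le m^{O(1)}$. We choose $s\ge 6$ so that $(\kappa s-3)/(s+5)>\kappa-\eta$.

**The examples.** Draw a uniform label $y\in\{\pm1\}$. For each $i\in\mathbb F_r^2$, draw independent uniform *keys* $u_i,v_i\in\mathbb F_{2^\lambda}^4$. Their inner product is the $i$-th *pad*, which we view as $\lambda$ bits. Form a message $V$ as follows:

- the label cell holds $0$ if $y=-1$ and $1$ if $y=1$;
- the bad cells of the clauses of $\Phi_\emptyset$ hold $0$;
- the bad cells of the clause $\tau_i$ are filled with the first bits of the $i$-th pad (at most $q^{s+1}N\le\lambda$ bits are needed);
- all other cells are independent and uniform.

Concatenate the label, $\mathrm{Enc}(V)$, and all strings $\mathrm{ECC}(u_i)$ and $\mathrm{ECC}(v_i)$. Append constant bits to reach a power of two $d=O(n\lambda)$, and write the result as $b\in\{\pm1\}^d$. Since $d=O(n^{s+7}h^{s+3})$ and $s\ge6$,
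$$h^s\le\lambda\le d\le h^{s+5}.$$

If $p\le2$, let $H$ be the identity and let $\nu=1$. If $p>2$, let $H$ be the $d\times d$ Sylvester–Hadamard matrix and let $\nu=d^{1/p}$. In both cases, every $e\in\mathbb R^d$ satisfies
$$\nu\|e\|_{1/\kappa}\le\|He\|_p\le\nu\|e\|_1. \tag{4.1}$$
For $p>2$, this follows from $\|He\|_2=\sqrt d\,\|e\|_2$ and $\|He\|_\infty\le\|e\|_1$.

The example is $(Hb,y)$, and $\mathcal D$ consists of $T=d^{3C'+3}$ independent examples. It is linearly separable because $y$ is a coordinate of $b$.

**The radius.** Choose a rational $\varepsilon\in[\nu W^\kappa/8,\ \nu W^\kappa/4]$. By the choice of $s$,
$$\frac{\varepsilon}{\nu h^3}\ge\frac{h^{\kappa s-3}}8\ge d^{\kappa-\eta}. \tag{4.2}$$

**Lemma 1.1.** *There are efficiently computable $w=O(r\lambda)$ and $L=d^{O(1)}$ such that a true sentence always yields a Yes instance.*

*Proof.* Let $a$ be a witness. Call a coordinate of $b$ *relevant* if it belongs to $\mathrm{Enc}(V)$ or to an encoded key with index in $S_a$. The number $\ell=O(r\lambda)$ of relevant coordinates does not depend on $a$.

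A Boolean circuit of size $d^{O(1)}$ recovers $y$ from these bits despite fewer than $W$ errors. It decodes the keys, computes their pads, and applies Proposition 1 to $\Phi_{S_a}$.

We first simulate this circuit in constant width, assuming that exact bits are supplied one at a time. If the circuit has $k$ wires, store the values $\beta_j$ computed so far in one register $\sum_j2^{-j}\beta_j$. For a multiple $t$ of $2^{-k}$ in $[0,1)$, the leading bit is
$$\beta=2^k\big(\mathrm{ReLU}(t-\tfrac12+2^{-k})-\mathrm{ReLU}(t-\tfrac12)\big).$$
Iterating $t\mapsto2t-\beta$ on a copy of the register retrieves any wire. A NAND gate is $1-\mathrm{ReLU}(\beta+\beta'-1)$. The simulation therefore needs constant width, depth $O(k^2)$ and parameters of $O(k)$ bits.

Now let $x'=H(b+e)\in B_p(Hb,\varepsilon)$. By (4.1), $\|e\|_{1/\kappa}\le W^\kappa/4$. Hence fewer than $W$ coordinates have $|e_j|\ge1/2$. The first layer computes the relevant coordinates of $b+e=H^{-1}x'$, and later layers carry them using two neurons each.

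Choose $2W$ disjoint closed intervals in $(-1/2,1/2)$, with endpoints of $O(\log W)$ bits. For each interval in turn, the network performs three operations:

1. It passes the stored coordinates, one at a time, through a ramp that is $0$ to the left of the interval and $1$ to its right.
2. It runs the simulation on the results, representing the output as $\pm1$.
3. It clips the output to $[-1,1]$ and adds it to an accumulator.

At most $W-1$ intervals contain a stored coordinate. Every other interval produces exact bits with fewer than $W$ errors, and so contributes $y$. The final sum $f(x')$ thus satisfies
$$yf(x')\ge(W+1)-(W-1)\geq1.$$

The width is $2\ell+O(1)$, so we take $w=3\ell$. We take $L$ to be a polynomial bound on the depth and the parameter lengths that is valid for all $a$. ∎

The next lemma shows that, for a false sentence, a short summary of the keys cannot keep the two classes apart.

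**Lemma 1.2.** *Suppose the sentence is false, and let $M$ be any function of $u=(u_i)_i$ with at most $2^{\lambda mr}$ values. The laws of $b$ given $y=-1$ and given $y=1$ have a coupling $(b^-,b^+)$ in which, except with probability $2^{-\lambda/3}$:*

- *$M(u^-)=M(u^+)$ and $v^-=v^+$;*
- *the two $\mathrm{Enc}$ blocks differ in at most $h^3-2$ bits.*

*Proof.* We partition each fiber of $M$ greedily. Let $\Omega$ be what remains of the fiber. Choose an inclusion-maximal $S\subseteq\mathbb F_r^2$ such that some value of $u_S=(u_i)_{i\in S}$ has probability at least $2^{-2\lambda|S|}$ for uniform $u\in\Omega$. The empty set qualifies, so $S$ exists. Let $\Pi\subseteq\Omega$ be the set on which $u_S$ takes that value.

If $|S|\le mr$, make $\Pi$ a part, remove it and continue. Otherwise discard all of $\Omega$. In that case
$$|\Omega|\le2^{2\lambda|S|}\,2^{4\lambda(r^2-|S|)},$$
so $\Omega$ has probability at most $2^{-2\lambda mr}$. Over all fibers, the discarded probability is at most $2^{-\lambda mr}$.

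For uniform $u$ in a part $\Pi$, maximality has the following consequence. If $I$ is disjoint from $S$, every value of $u_I$ has probability at most $2^{-2\lambda|I|}$.

Put $k=r^2-|S|$. Draw $u,u'$ independently from $\Pi$, and draw $v$ uniformly. Each index with $u_i\ne u_i'$ independently gives equal pads with probability $2^{-\lambda}$. The probability that all pads outside $S$ agree is therefore at most
$$2^{-\lambda k}\sum_{I\cap S=\emptyset}2^{\lambda|I|}\Pr[u_I=u'_I]\le2^{-\lambda k}(1+2^{-\lambda})^k.$$

Let $\beta(\Pi,v)$ be the total variation distance from uniform of the pads outside $S$, given $\Pi$ and $v$. By Cauchy–Schwarz,
$$\mathbb E_v\,\beta(\Pi,v)\le\tfrac12\sqrt{(1+2^{-\lambda})^k-1}\le\tfrac12\sqrt{2n2^{-\lambda}}.$$

The pair $(\Pi,v)$ is independent of $y$, so we use the same pair for both labels. It fixes the pads in $S$.

Choose $z\in K$ satisfying $\Phi_S$. The message $\delta_z$ is $1$ on the label cell and $0$ on every bad cell of $\Phi_S$. If the pads outside $S$ were uniform, all remaining cells would be independent and uniform. Adding $\delta_z$ would then carry the law of $V$ for $y=-1$ to its law for $y=1$.

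We can thus couple the actual messages so that $V^+=V^-+\delta_z$, except with probability $2\beta(\Pi,v)$. Draw $u^\pm\in\Pi$ from their conditional laws, and couple the encodings by Proposition 1. The total failure probability is at most
$$2^{-\lambda mr}+\sqrt{2n2^{-\lambda}}\le2^{-\lambda/3}.\qquad∎$$

**Lemma 1.3.** *If the sentence is false, item 3 of Theorem 1 holds.*

*Proof.* Put $w'=\lfloor\lambda mr/(5\log_2d)\rfloor$. We have $w'/w=\Omega(m/\log d)$ and $d\le m^{O(1)}$. Hence $w'\ge d^cw$ for a constant $c>0$ independent of $C'$.

*Reduction to midpoints.* Suppose that $f(x)$ depends only on $Ax$, where $A$ has rank at most $w'$. Let the rows of $F$ be an orthonormal basis of the row space of $AH$, so that $AHF^\top F=AH$. Round the entries of $F$ to multiples of $d^{-3}$, obtaining $\widetilde F$. There are $2^{O(d^2\log d)}$ possible rounded matrices.

Let $b_u$ be $b$ with all coordinates outside the strings $\mathrm{ECC}(u_i)$ set to zero. The function $M(u)=\widetilde Fb_u$ takes at most $(2d^4+1)^{w'}\le2^{\lambda mr}$ values. Apply Lemma 1.2 to it. The resulting coupling depends only on $\widetilde F$.

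When the coupling succeeds, we can write $b^+-b^-=e_0+e_1$, where
$$e_1=b_u^+-b_u^-,\qquad \widetilde Fe_1=0,\qquad\|e_0\|_1\le2(h^3-1).$$
Here $e_0$ accounts for the label bit and the $\mathrm{Enc}$ block.

Every entry of $Fe_1$ has magnitude at most $2d^{-2}$. Therefore $\|F^\top Fe_1\|_1\le\sqrt d\,\|Fe_1\|_2\le2$. The vector $e=(e_0+F^\top Fe_1)/2$ thus satisfies $\|e\|_1\le h^3$, and
$$AH(b^-+e)=AH(b^+-e)=A\bar x,\qquad\text{where }\bar x=H(b^-+b^+)/2.$$

By (4.1) and (4.2), $\|He\|_p\le\varepsilon/d^{\kappa-\eta}$. Consequently, for either label $y$,
$$f\text{ is robust on }(Hb^y,y)\text{ at radius }\varepsilon/d^{\kappa-\eta}\ \Longrightarrow\ f(\bar x)=y. \tag{4.3}$$

*Passing to the sample.* Fix $\widetilde F$ and put $t=d^{-C'}/2$. We may generate $\mathcal D$ by drawing $T$ independent coupled pairs, then drawing independent uniform labels, and keeping the corresponding member of each pair.

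Since $2^{-\lambda/3}\le t/2$, more than $tT$ couplings fail with probability at most $\exp(-t^2T/2)$.

By Sauer's lemma, $\mathcal H$ induces at most $(T+1)^{d^{C'}}$ labelings of the midpoints $\bar x$. The labels are independent of the midpoints. Each labeling therefore agrees with more than $(1/2+t)T$ labels with probability at most $\exp(-2t^2T)$.

Outside these events, (4.3) bounds the robust accuracy by $1/2+2t$ for every $f\in\mathcal H$ with rounded matrix $\widetilde F$. Since $t^2T=d^{C'+3}/4$, a union bound over $\widetilde F$ gives a total failure probability of at most
$$2^{O(d^2\log d)}\Big(\exp(-d^{C'+3}/8)+(T+1)^{d^{C'}}\exp(-d^{C'+3}/2)\Big)\le2^{-d}.\qquad∎$$

The reduction runs in polynomial time, and Lemmas 1.1 and 1.3 establish its correctness. This proves Theorem 1. ∎

### 4.1.4 Corollaries

**Corollary 1.1** (Approximating the Best Radius is $\Sigma_2^P$-Hard). *Given a dataset and a fully connected architecture, consider the supremum of the radii at which some choice of real weights is robust on all examples. For every $\eta\in(0,\kappa)$, approximating it within a factor $d^{\kappa-\eta}$ is $\Sigma_2^P$-hard under randomized reductions.*

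*Proof.* Such an approximation decides $\textit{GAP-DEF}_p(d^{\kappa-\eta/2})$. ∎

**Corollary 1.2** (Exact Attacks Do Not Suffice for Approximate Defense). *Let $0<\eta<\kappa$. Suppose a randomized polynomial-time algorithm with an NP oracle does the following with probability at least $2/3$ on every Yes instance. It outputs a network of width $8w$ and depth $(2dwL)^C$ with robust accuracy at least $0.52$ at radius $\varepsilon/d^{\kappa-\eta}$. Then the polynomial hierarchy collapses.*

*Proof.* Run the algorithm on an instance of $\textit{GAP-DEF}_p(d^{\kappa-\eta/2})$. For each example, ask the oracle whether there is a point $x'$ with $yf(x')\le0$ in a rational polytope lying between the balls of radii $\varepsilon/d^{\kappa-\eta/2}$ and $\varepsilon/d^{\kappa-\eta}$.

Such a polytope has a polynomial-size linear description with auxiliary variables. For finite $p$, it is obtained by approximating $|t|^p$ with a convex piecewise linear function. The query is in NP: guess the activation pattern and solve a linear program.

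Accept if the network has the permitted size and at least a $0.52$ fraction of the examples have no such point. This decides the promise problem, so $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Pi_2^P/\mathrm{poly}$. The hierarchy then collapses by Yap's theorem [23]. ∎

**Corollary 1.3** (A Deterministic Reduction for Distributions). *If the data distribution is given by a sampling circuit, hardness holds under deterministic reductions. For a false sentence, every classifier that factors through a linear map of rank at most $d^cw$ has robust accuracy at most $1/2+2^{-d^{\Omega(1)}}$ at radius $\varepsilon/d^{\kappa-\eta}$, regardless of its depth.*

*Proof.* Output the sampler instead of running it. Lemma 1.1 covers its entire support. By (4.3), such a classifier is robust on at most one member of each successful pair. ∎

## 4.2 Defense with Larger Slack is in MA

The upper bound adapts randomized smoothing [7, 14].

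**Theorem 2.** *For $\alpha(d)=4d^\kappa\sqrt{2\ln(40d)}$, the promise problem $\textit{GAP-DEF}_p(\alpha)$ is in MA.*

*Proof.* Put $\rho=\varepsilon/(d^{1/p}\sqrt{2\ln(40d)})$, and let $g\sim\mathcal N(0,\rho^2I)$. A union bound over the coordinates gives $\Pr[\|g\|_p>\varepsilon]\le0.05$.

Merlin sends a network $f$ with the width, depth and precision of the Yes condition. Let $\bar f$ be $f$ clipped to $[-1,1]$. For each example, Arthur estimates $\mathbb E[y\bar f(x+g)]$ within $0.01$, with high probability. Polynomially many bits of each Gaussian suffice, by the Lipschitz bound of Section 4.1.2. He accepts if all estimates are at least $0.85$.

On a Yes instance, Merlin can make every expectation at least $0.9$. It remains to show that an instance cannot be a No instance if some $f$ makes every expectation at least $0.8$.

Let $x'\in B_p(x,\varepsilon/\alpha)$. Then $\|x'-x\|_2\le d^{\kappa-1/p}\varepsilon/\alpha=\rho/4$. By Pinsker's inequality, the laws of $x+g$ and $x'+g$ have total variation distance at most $1/8$. Hence $\mathbb E[y\bar f(x'+g)]\ge0.55$.

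The functions $g\mapsto\bar f(x'+g)$ are networks that differ only in their first-layer biases. By (T4) and (T5), there are $J=O(dw^3L^2)$ points $g_j$ such that
$$\hat f(x')=\frac1J\sum_{j=1}^J\bar f(x'+g_j)$$
is within $1/4$ of $\mathbb E\bar f(x'+g)$ for every $x'\in\mathbb R^d$. Thus $\hat f$ is robust on all examples at radius $\varepsilon/\alpha$.

To compute $\hat f$, carry the first-layer preactivations of $f$ in $2w$ neurons. Evaluate the summands one after another in $\max(w,2)$ neurons, and accumulate them in two more. The width is at most $8w$. The depth is $O(JL)\le(2dwL)^{C_0}$ for an absolute constant $C_0$. This contradicts the No condition. ∎

**Corollary 2.1** (The Exponent is Optimal). *If $\textit{GAP-DEF}_p(\alpha)$ is $\Sigma_2^P$-hard under randomized reductions for the slack of Theorem 2, or for any larger slack, then the polynomial hierarchy collapses.*

*Proof.* A randomized reduction followed by an MA protocol is a constant-round public-coin protocol. We would obtain $\mathrm{coNP}\subseteq\Sigma_2^P\subseteq\mathrm{AM}$, which collapses the hierarchy [6]. ∎

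# 5 Conclusion

The asymmetry between attacks and defenses survives free weights, larger networks and nearly trivial accuracy targets. For a defender with these freedoms, the radius slack at which $\Sigma_2^P$-hardness ends is $d^{\max(1/2,1/p)}$, up to factors $d^{\eta}$. Against $L_2$ and $L_\infty$ attacks, this is the square-root loss of randomized smoothing.

Three questions remain. First, our reduction to explicit datasets is randomized, and we do not know a deterministic one. Second, the robust networks of Lemma 1.1 have polynomial depth, and the threshold at constant depth may differ. Third, Theorem 2 uses the permission to enlarge the network, so the factor in Corollary 1.1 may be improvable when the architecture must stay exactly the same.
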